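# Estimating the period of a discontinuous signal from the level crossings of a diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The drift of a one-dimensional diffusion $\xi$ contains a discontinuous, piecewise Lipschitz signal of known shape and unknown period $\vartheta$. The coefficients are known and Lipschitz, the diffusion coefficient is bounded away from $0$ and $\infty$, and the chain $(\xi_{k\vartheta})_k$ is positive Harris recurrent. If the path is observed on $[0,n]$, the local scale is known to be $n^{-2}$, with a limit experiment driven by Brownian motion. We ask what remains if one only records on which side of a threshold the process lies. The local scale becomes $n^{-5/3}$, and the limit experiment is driven by fractional Brownian motion of Hurst index $\frac34$, with an explicit constant. Bayes estimators on a compact parameter interval attain this rate. For a grid of thresholds with mesh $\varepsilon_n\to0$, we obtain the same type of limit at scale $\varepsilon_n^{2/3}n^{-5/3}$ if $n\varepsilon_n^2\to\infty$. The limit experiment of full observation is recovered if and only if $n\varepsilon_n^2\to0$.

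**MSC:** 62 F 12, 60 J 60, 60 G 22

&nbsp;

Let $P^\vartheta$ denote the law of the process

$$d\xi_t=[S(\vartheta,t)+b(\xi_t)]\,dt+\sigma(\xi_t)\,dW_t,\qquad S(\vartheta,t)=S_0(t/\vartheta),\qquad \xi_0=x_0,\tag{1}$$

where $S_0$ is $1$-periodic and only $\vartheta>0$ is unknown. For signals with jumps, and observation of $\xi$ on $[0,n]$, Höpfner and Kutoyants [HK 11] proved that the likelihood ratios at local scale $n^{-2}$ converge to

$$\exp\{\sqrt J\,B^{1/2}(h)-\tfrac12J|h|\},\qquad h\in\mathbb R.\tag{2}$$

This is the change-point experiment of Ibragimov and Khasminskii [IH 81]. Here $J>0$ is a constant, and $B^H$ is two-sided fractional Brownian motion with $B^H(0)=0$ and $E(B^H(h)-B^H(h'))^2=|h-h'|^{2H}$. Estimators were studied in [HK 12], and smooth signals with additional shape parameters by Holbach [Ho 18].

The information in (2) comes from increments of $\xi$ over intervals of length $O(1/n)$ at the jump times. These increments have size $n^{-1/2}$, so reading them takes an instrument of ever finer resolution. Periods, however, are often measured with a comparator, which only reports $\operatorname{sgn}(\xi_t-a)$ for some threshold $a$. How precisely does this record determine $\vartheta$, and how many thresholds are needed to get (2) back?

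A rough count suggests the rate. Moving $\vartheta$ by $\delta/n$ moves about $n$ jump times by about $\delta$. Under full observation each of them contributes information of order $\delta$. The comparator sees such a contribution only if $\xi$ is within about $\sqrt\delta$ of $a$, which has probability of order $\sqrt\delta$. The balance $n\delta^{3/2}=1$ gives the local scale $n^{-5/3}$.

The count does not identify the limit experiment. The sign process is not Markov, and its likelihood is the conditional expectation of a Girsanov density which degenerates at this scale. Moreover, disjoint time intervals no longer contribute independently. Given its signs, a Brownian path has a conditional mean which is a half ellipse over every excursion interval. The score is a sum of increments of these half ellipses, and one excursion can affect many intervals.

Theorem 1.1 shows that the resulting limit is driven by $B^{3/4}$. Experiments of this type are known from models with a cusp, see [IH 81, chapter VI] and the survey [DKKN 18]. Thus a jump seen through a comparator behaves like a cusp of order $\frac14$. Theorem 1.2 gives the exact resolution needed for (2), and theorem 1.3 treats Bayes estimators. On the process we assume nothing beyond the hypotheses of [HK 11].

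Inference from crossings has a long history, mostly in discrete time, see Kedem [K 94] and Florens-Zmirou [F 91]. Likelihoods for excursion lengths appear in [H+ 23], and change detection from one-bit samples in [XC 26]. Le Cam and Yang [LY 88] showed that, for independent observations, local asymptotic normality typically survives a loss of information. In our non-regular problem both the rate and the type of the limit change. We know of no earlier result of this kind for the model (1). The conditional mean used below is the smoothing analogue of Azéma's martingale [AY 89]. The idea of obtaining fractional Brownian motion from sums of pulses with heavy-tailed widths is found in Cioczek-Georges and Mandelbrot [CM 96].

## 1. Main results

Throughout, $b$ and $\sigma$ are Lipschitz. We fix a reference point $\vartheta$ and keep the labels of [HK 11] for the hypotheses.

**(H0')** $S_0$ has $\ell\ge1$ jumps in $(0,1]$, at $r_1<\dots<r_\ell$ and of heights $\rho_1,\dots,\rho_\ell\neq0$, and is Lipschitz between them.

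**(H1')** $0<\inf\sigma\le\sup\sigma<\infty$.

**(H2)** Under $P^\vartheta$, the chain $(\xi_{k\vartheta})_k$ is positive Harris recurrent.

Let $\mu$ be the invariant law in (H2) and $p_{s,t}(x,y)$ the transition density under $P^\vartheta$. Put $p_t(y)=\int\mu(dx)\,p_{0,t}(x,y)$. The constant in (2) is

$$J=\frac1{2\vartheta^2}\sum_{j=1}^\ell\rho_j^2\int\frac{p_{r_j\vartheta}(y)}{\sigma^2(y)}\,dy .$$

The thresholds, or levels, form a nonempty set $A_n\subset\mathbb R$ which may depend on $n$.

**(A)** There are $\varepsilon_n\in(0,1]$ and $c_0>0$ such that distinct points of $A_n$ are at least $c_0\varepsilon_n$ apart, and $\varepsilon_n$ times the counting measure of $A_n$ converges vaguely to a measure $\nu\ne0$.

For a fixed finite set $A$, take $\varepsilon_n=1$; then $\nu$ is the counting measure of $A$. For $A_n=\varepsilon_n\mathbb Z$ with $\varepsilon_n\to0$, $\nu$ is Lebesgue measure. We observe

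$$Y_t=(\operatorname{sgn}(\xi_t-a))_{a\in A_n},\qquad 0\le t\le n.$$

Let $\mathcal G_n$ be the completed $\sigma$-field generated by this record. The visits of $\xi$ to a level $a$ are observed, since almost surely they form the boundary of $\{t:\xi_t>a\}$. Let $L_n^{\zeta/\vartheta}$ be the likelihood ratio of $P^\zeta$ to $P^\vartheta$ on $\mathcal G_n$. Define

$$\gamma=\frac{8\sqrt\pi\;\Gamma(1/4)}{9\,\Gamma(3/4)^3}\approx3.104,\qquad J^*=\frac{2\gamma}{5\,\vartheta^{5/2}}\sum_{j=1}^\ell\rho_j^2\int\frac{p_{r_j\vartheta}(a)}{\sigma(a)}\,\nu(da).$$

The bounds (3) below give $0<J^*<\infty$.

**1.1 Theorem:** Assume (H0')+(H1')+(H2)+(A) and $n\varepsilon_n^2\to\infty$. Put

$$Z_n(h)=L_n^{(\vartheta+h\,\varepsilon_n^{2/3}n^{-5/3})/\vartheta},\qquad Z(h)=\exp\{\sqrt{J^*}\,B^{3/4}(h)-\tfrac12J^*|h|^{3/2}\}.$$

Under $P^\vartheta$, the finite-dimensional distributions of $Z_n$ converge to those of $Z$. More generally, $(Z_n(h_n^i))_{i\le d}$ converges in law to $(Z(h^i))_{i\le d}$ whenever $h_n^i\to h^i$.

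The constant $J^*$ is additive over thresholds. The locally most informative single threshold maximizes $\sum_j\rho_j^2\,p_{r_j\vartheta}(a)/\sigma(a)$. In the Ornstein–Uhlenbeck case $b(x)=-x$, $\sigma\equiv1$, everything is explicit: $p_t$ is the normal density with variance $\frac12$ and mean $\int_0^\infty e^{-s}S(\vartheta,t-s)\,ds$.

The scale in theorem 1.1 meets $n^{-2}$ at $\varepsilon_n=n^{-1/2}$. This is the exact boundary.

**1.2 Theorem:** Assume (H0')+(H1')+(H2), and let $A_n=\varepsilon_n\mathbb Z$ with $0<\varepsilon_n\le1$. Under $P^\vartheta$, the finite-dimensional distributions of $(L_n^{(\vartheta+hn^{-2})/\vartheta})_h$ converge to those of (2) if and only if $n\varepsilon_n^2\to0$.

We do not identify the limit when $n\varepsilon_n^2$ tends to a positive constant. Theorems 1.1 and 1.2 are proved in section 3.

**1.3 Theorem:** Assume (H0')+(H1')+(H2), and let $A_n=A$ be a fixed finite set, with $\varepsilon_n=1$. Let $\Theta_0\subset(0,\infty)$ be a compact interval with $\vartheta$ in its interior. Let $\vartheta_n^*$ be the posterior mean given $\mathcal G_n$, for a continuous and strictly positive prior density on $\Theta_0$. Then for every $h_0\in\mathbb R$ and $\vartheta_n=\vartheta+h_0n^{-5/3}$,

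$$\mathcal L\big(n^{5/3}(\vartheta_n^*-\vartheta_n)\mid P^{\vartheta_n}\big)\;\longrightarrow\;\mathcal L\left(\frac{\int hZ(h)\,dh}{\int Z(h)\,dh}\right).$$

This rate cannot be improved. By theorem 1.1, $P^\vartheta$ and $P^{\vartheta+n^{-5/3}}$ are mutually contiguous on $\mathcal G_n$, so no estimator has error $o_P(n^{-5/3})$ under both. Theorem 1.3 is proved in section 4.

## 2. Proofs: preliminaries, Brownian motion given its signs

We write $P=P^\vartheta$, $\varepsilon=\varepsilon_n$, $N=\lfloor n/\vartheta\rfloor$ and $\beta(x)=1+|b(x)|$. The filtration of $\xi$ is $(\mathcal F_t)$, $P_x$ is the law of (1) started at $x$, and $\|\cdot\|_x$ is the norm of $L^2(P_x)$. Constants $c,C>0$ do not depend on $n$ or $x$. We use three known facts.

First, the strong law for path segments [HK 10, theorem 2.1]: under (H2), for every measurable $F\ge0$ on $C([0,\vartheta])$, the averages of $F((\xi_{k\vartheta+s})_{s\le\vartheta})$ over $k$ converge almost surely to $E_\mu F$. By truncation, the value $+\infty$ is allowed.

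Second, the Gaussian bounds of [MPZ 21, theorem 1.2 and remark 1.3], which hold for Lipschitz $b,\sigma$, bounded $S$ and (H1'). Let $\varphi_{s,t}$ be the flow of $\dot\varphi=S(\vartheta,t)+b(\varphi)$. For $t-s$ in a bounded range,

$$\frac{c}{\sqrt{t-s}}\,e^{-C(y-\varphi_{s,t}(x))^2/(t-s)}\le p_{s,t}(x,y)\le\frac{C}{\sqrt{t-s}}\,e^{-c(y-\varphi_{s,t}(x))^2/(t-s)}.\tag{3}$$

Third, solutions of forward equations with locally bounded drift and nondegenerate Lipschitz diffusion coefficient have locally Hölder densities [BKR 01, section 3]. Hence $(t,y)\mapsto p_{0,t}(x,y)$ is continuous for $t>0$.

**2.1 Lemma:** Assume (H0')+(H1')+(H2).

a) For $s,t\le\vartheta$, $E_x\beta^2(\xi_t)\le C\beta^2(x)$ and $E_x|\xi_t-\xi_s|^2\le C|t-s|\beta^2(x)$.

b) $\mu(\beta^2)<\infty$.

c) If $0\le f_n,f\le C\beta^2$, then almost surely

$$\limsup_n\frac1N\sum_{k<N}f_n(\xi_{k\vartheta})\le\mu(\limsup_nf_n),\qquad \frac1n\sum_{k<N}\Big(\frac kn\Big)^{3/2}f(\xi_{k\vartheta})\to\frac{2\,\mu(f)}{5\,\vartheta^{5/2}}.$$

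**Proof:** 1) Part a) follows from $\beta(\xi_t)\le\beta(x)+C|\xi_t-x|$ and Gronwall's lemma.

2) Put $R_t=\int_0^tb^2(\xi_s)\,ds$. Since $b'$, $S$ and $\sigma$ are bounded, Itô's formula gives

$$\int_{x_0}^{\xi_t}b(y)\,dy\;\ge\;\tfrac34R_t-Ct+\int_0^t(b\sigma)(\xi_s)\,dW_s.$$

The last integral has bracket at most $CR_t$, so its sum with $\frac14R_t$ is almost surely bounded below. Let $t$ run through the times $k\vartheta$ at which $\xi$ lies in a fixed compact set of positive $\mu$-measure. We get $\liminf_k R_{k\vartheta}/k<\infty$, and thus $E_\mu R_\vartheta<\infty$ by the strong law. Finally, $|b(\xi_0)|\le|b(\xi_t)|+C|\xi_t-\xi_0|$ for all $t\le\vartheta$ implies

$$b^2(\xi_0)\le C\Big(1+R_\vartheta+\sup_{t\le\vartheta}\Big|\int_0^t\sigma(\xi_s)\,dW_s\Big|^2\Big).$$

This proves b).

3) For c), apply the strong law to $\sup_{n\ge n_0}f_n$ and let $n_0\to\infty$. The second assertion follows from the strong law by partial summation. $\square$

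**2.2 Lemma:** a) Let $\mathcal A\subset\mathcal B$ be $\sigma$-fields with the same trace on the complement of some $F\in\mathcal B$. Then

$$\|E[V|\mathcal B]-E[V|\mathcal A]\|_2^2\le8\,\|V\|_4^2\,P(F)^{1/2}.$$

b) Let $P\ll Q$ be laws on a Polish space with relative entropy $\kappa=E_P\log(dP/dQ)$. For bounded $V$ and any sub-$\sigma$-field $\mathcal A$,

$$\big|\,\|E_P[V|\mathcal A]\|_{L^2(P)}-\|E_Q[V|\mathcal A]\|_{L^2(Q)}\big|\le3\,\|V\|_\infty\sqrt\kappa.$$

c) Let $X_n\ge0$ have mean one and converge in law to a limit with mean one. If $X_n-X_n'\to0$ in probability for some $\mathcal G_n$-measurable $X_n'\ge0$, then $E|X_n-E[X_n|\mathcal G_n]|\to0$.

**Proof:** 1) Put $V'=V-E[V|\mathcal A]$, $\theta=P(F|\mathcal A)$ and $g=E[V'1_F|\mathcal A]$. On $F^c$ we have $E[V'|\mathcal B]=-g/(1-\theta)$. As a conditional covariance, $g$ satisfies $g^2\le\theta(1-\theta)E[V'^2|\mathcal A]$. Hence $\|E[V'|\mathcal B]\|_2^2\le E[V'^2(1_F+\theta)]$. Cauchy–Schwarz and $\|V'\|_4\le2\|V\|_4$ give a).

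2) Put $X=E_Q[V|\mathcal A]$. Pinsker's inequality for the conditional laws and the chain rule for entropy give $\|E_P[V|\mathcal A]-X\|_{L^2(P)}^2\le2\|V\|_\infty^2\kappa$. The norms of $X$ in $L^2(P)$ and $L^2(Q)$ differ by at most $\|X(\sqrt{dP/dQ}-1)\|_{L^2(Q)}\le\|V\|_\infty\sqrt\kappa$. This proves b).

3) The $X_n$ are uniformly integrable. For every $K$, the expectation in c) is at most $2E|X_n-X_n'\wedge K|\le2E(X_n-K)^++o(1)$. $\square$

Let $\mathbb W$ be the $\sigma$-finite law of two-sided Brownian motion $w$ with Lebesgue measure as distribution of $w_0$. It is invariant under time shifts and time reversal. Put

$$f_\lambda(t)=\sqrt{\frac8\pi\,\frac{t(\lambda-t)}\lambda}\;1_{(0,\lambda)}(t).$$

This is the mean at time $t$ of a Brownian excursion of length $\lambda$, that is, of a three-dimensional Bessel bridge. For this and the other facts on excursions see [RY 99, chapter XII].

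For $t$ in an excursion interval $(g,d)$ of $w$, let $m_t=\operatorname{sgn}(w_t)f_{d-g}(t-g)$ and $m_t^M=m_t1_{\{d-g\le M\}}$. Both vanish on the zero set. Let $\mathcal W_K$ be generated by all signs of $w$ and by $(w_t)_{|t|\ge K}$. The measure $\mathbb W$ is $\sigma$-finite on $\mathcal W_K$, and we define for $|u|\le K$

$$\Psi_K(u)=\mathbb W\Big[w_u-w_0-\frac u{2K}(w_K-w_{-K})\,\Big|\,\mathcal W_K\Big].$$

By the Markov property it suffices here to condition on $w_{\pm K}$ and on the signs in $[-K,K]$.

**2.3 Lemma:** a) Let $\psi$ be a step function on $[-K,K]$ with $\int\psi=0$. Given $w_{-K}=z$, the second moment of $\mathbb W[\int\psi\,dw\,|\,\mathcal W_K]$ is at most $C\|\psi\|_2^2\,e^{-z^2/(8K)}$.

b) $\mathbb W[(m_u-m_v)^2]=\gamma|u-v|^{3/2}$.

c) As $M,K\to\infty$, both $m_u^M-m_0^M$ and $\Psi_K(u)$ converge to $m_u-m_0$ in $L^2(\mathbb W)$, locally uniformly in $u$.

**Proof:** 1) Given $w_{-K}=z$, the centered Gaussian variable $\int\psi\,dw$ is independent of $w_K$. Apply lemma 2.2 a) with $\mathcal A=\sigma(w_K)$ and with $F$ the event of a zero in $[-K,K]$. This event has probability at most $e^{-z^2/(4K)}$, and a) follows.

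2) Under $\mathbb W$, excursion intervals $(g,g+\lambda)$ have intensity $(2\pi\lambda^3)^{-1/2}\,dg\,d\lambda$. Given $|w|$, their signs are independent and symmetric. Therefore

$$\mathbb W[(m_u-m_v)^2]=\int_0^\infty\frac{d\lambda}{\sqrt{2\pi\lambda^3}}\int_{\mathbb R}\big(f_\lambda(u-g)-f_\lambda(v-g)\big)^2dg.\tag{4}$$

With the Bessel function $\mathrm J_1$, we have $|\int e^{i\omega t}f_\lambda(t)\,dt|^2=2\pi\lambda\,\omega^{-2}\,\mathrm J_1^2(\lambda\omega/2)$. By Plancherel's formula, (4) equals $|u-v|^{3/2}$ times

$$\frac4{\sqrt\pi}\int_0^\infty\frac{\mathrm J_1^2(y)}{\sqrt y}\,dy\int_0^\infty\frac{1-\cos\omega}{\omega^{5/2}}\,d\omega=\frac4{\sqrt\pi}\cdot\frac{\sqrt\pi\,\Gamma(1/4)}{3\sqrt2\,\Gamma(3/4)^3}\cdot\frac{2\sqrt{2\pi}}3=\gamma.$$

The first integral is of Weber–Schafheitlin type [W 44, §13.41]. This proves b). For $m-m^M$, the outer integral in (4) runs over $\lambda>M$ only. By scaling, this gives the first half of c).

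3) For the second half, scaling and time reversal reduce the claim to $u=1$. Write $\Psi_K=\Psi_K(1)$ and $e_K=\frac1{2K}1_{[-K,K]}$. For $K'>K$,

$$\Psi_{K'}=\mathbb W[\Psi_K|\mathcal W_{K'}]+\mathbb W\Big[\int(e_K-e_{K'})\,dw\,\Big|\,\mathcal W_{K'}\Big].$$

If $K'\le2K$, part a) bounds the norm of the last term by $CK^{-1/2}K^{1/4}$. The $\mathcal W_K$ decrease, so telescoping along $K,2K,4K,\dots$ gives the bound $CK^{-1/4}$ for all $K'$. For fixed $K$, the first term converges in $L^2(\mathbb W)$ as $K'\to\infty$, because decreasing orthogonal projections converge strongly. Thus $(\Psi_K)$ is Cauchy.

If $w$ has zeros in both $(-K,0)$ and $(1,K)$, then $\Psi_K=m_1-m_0-(w_K-w_{-K})/(2K)$. Letting $K\to\infty$ through the integers identifies the limit almost everywhere. $\square$

## 3. Proofs: local models for level crossings

We assume (H0')+(H1')+(H2). We may take $r_\ell<1$. Otherwise we cut the time axis at $s_0+k\vartheta$ with a small $s_0>0$; the strong law for this grid follows from the one for segments, and the piece $[0,s_0]$ is asymptotically negligible. Fix $t_0>0$ with $3t_0<r_1\vartheta$ and $r_\ell\vartheta<\vartheta-2t_0$.

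We first study one period under $P_x$. Put

$$I(\psi)=\int_0^\vartheta\frac{\psi(t)}{\sigma(\xi_t)}\,dW_t,\qquad \Pi V=E_x[V\mid\xi_\vartheta,(Y_t)_{t\le\vartheta}].$$

Let $G(y)=\int_0^y dz/\sigma(z)$. The process $G(\xi)$ has unit diffusion coefficient, and its drift $(S+b)/\sigma-\sigma'/2$ is bounded by $C\beta(\xi)$.

A *window* is an interval $[s,t]\subset[t_0,\vartheta]$. On a given window, let $Q$ be the law under which $G(\xi)$ is a Brownian motion and $\xi_s$ is distributed as under $P_x$. By Girsanov's theorem and lemma 2.1 a), the relative entropy of $P_x$ to $Q$ on the window satisfies

$$\kappa\le C(t-s)\beta^2(x).\tag{5}$$

Let $q_s$ be the density of $G(\xi_s)$, so that $q_s(G(y))=\sigma(y)p_{0,s}(x,y)$. Let $\mathcal C_a$ be the interval of points whose nearest point in $G(A_n)$ is $G(a)$. Define the random level $\alpha$ by $G(\xi_s)\in\mathcal C_\alpha$. A unit interval meets at most $C/\varepsilon$ of the $\mathcal C_a$, so (3) gives $\sum_a\sup_{\mathcal C_a}q_s\le C/\varepsilon$. In particular,

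$$G(\xi_s)-G(\alpha)\ \text{ has a density bounded by }C/\varepsilon.\tag{6}$$

The next lemma uses only the separation of the levels in (A).

**3.1 Lemma:** For $v\in[2t_0,\vartheta-t_0]$ and $0<\Delta\le t_0$,

$$\|\Pi I(1_{[v-\Delta,v+\Delta]})\|_x\le C\beta(x)\,\varepsilon^{-1/2}\Delta^{3/4}.$$

**Proof:** 1) Let $\psi$ be a step function on a window $[s,t]$ of length $\lambda$. Put

$$V=\frac1{\sigma(\xi_s)}\int\psi\,dG(\xi),\qquad\mathcal B=\sigma(\xi_s,\xi_t,(Y_u)_{s\le u\le t}).$$

Let $\bar V$ be $V$ clipped at $\pm\lambda^{-1/8}\|\psi\|_2$. Lemma 2.1 a) gives $\|I(\psi)-V\|_x\le C\beta(x)\|\psi\|_2\lambda^{1/2}$. Both $I(\psi)$ under $P_x$ and $V$ under $Q$ have $L^8$-norm at most $C\|\psi\|_2$. Since clipping is $1$-Lipschitz,

$$\|I(\psi)-\bar V\|_x+\|V-\bar V\|_{L^2(Q)}\le C\beta(x)\|\psi\|_2\lambda^{3/8}.$$

Let $D$ be a bounded function of $(Y_u)_{s\le u\le t}$. Given $(\xi_s,\xi_t)$, the paths inside and outside the window are independent. Hence $\|\Pi(\bar V-D)\|_x\le\|E_x[\bar V-D|\mathcal B]\|_x$. Lemma 2.2 b) and (5) now give

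$$\|\Pi I(\psi)-D\|_x\le\|E_Q[V|\mathcal B]-D\|_{L^2(Q)}+C\beta(x)\big(\|\psi\|_2\lambda^{3/8}+\|D\|_\infty\lambda^{1/2}\big).\tag{7}$$

2) Suppose $\int\psi=0$. Under $Q$ and given $\xi_s$, apply lemma 2.2 a) with $\mathcal A=\sigma(\xi_s,\xi_t)$ and with $F$ the event of a visit to $A_n$ in the window. We have $E_Q[V|\mathcal A]=0$ and $Q(F|\xi_s)\le2\exp\{-(G(\xi_s)-G(\alpha))^2/(2\lambda)\}$. Integrating with (6) and using (7) with $D=0$, we obtain

$$\|\Pi I(\psi)\|_x\le C\beta(x)\,\varepsilon^{-1/2}\|\psi\|_2\,\lambda^{1/4}.$$

3) Let $e_\Delta=\frac1{2\Delta}1_{[v-\Delta,v+\Delta]}$. If $2\Delta\le t_0$, step 2) gives $\|\Pi I(e_\Delta-e_{2\Delta})\|_x\le C\beta(x)\varepsilon^{-1/2}\Delta^{-1/4}$. Telescope along $\Delta,2\Delta,\dots$ until the index exceeds $t_0/2$. The last term has bounded norm, so $\|\Pi I(e_\Delta)\|_x\le C\beta(x)\varepsilon^{-1/2}\Delta^{-1/4}$. $\square$

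Under the assumptions of theorem 1.1, put $\delta=(\varepsilon/n)^{2/3}$. The local scale is then $\delta/n$, and

$$\varepsilon/\sqrt\delta=n\delta\to\infty,\qquad n\delta^{7/4}\to0.\tag{8}$$

We define an observable version of $m^M$. Suppose $t$ lies between consecutive visits $g<d$ of $\xi$ to $A_n$, with $\xi_g=\xi_d=a$ and $d-g\le M\delta$. Then put

$$\widehat m_t=\frac{\operatorname{sgn}(\xi_t-a)}{\sigma(a)}\,f_{d-g}(t-g).$$

Otherwise put $\widehat m_t=0$. Let

$$D_j(u)=\widehat m_{r_j\vartheta+u\delta}-\widehat m_{r_j\vartheta},\qquad\chi_{j,u}=1_{[0,r_j\vartheta+u\delta]}-1_{[0,r_j\vartheta]}.$$

Note that $|D_j(u)|\le C\sqrt{M\delta}$. Let $T$ be the first visit to $A_n$ in $[0,\vartheta]$, with $T=\vartheta$ if there is none.

Call a family $f_{n,M}\ge0$ of functions of $x$ *negligible* if, for each $M$, $f_{n,M}\le C_M\beta^2$ for large $n$, and if $\mu(\limsup_nf_{n,M})\to0$ as $M\to\infty$. The following proposition identifies the score and its covariance, and allows us to center it by an observable quantity.

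**3.2 Proposition:** Under the assumptions of theorem 1.1, fix $R<\infty$ and put $\Lambda_j(x)=\int p_{0,r_j\vartheta}(x,a)\,\sigma(a)^{-1}\nu(da)$. The suprema over $|u|,|v|\le R$ of the following quantities are negligible:

i) $n\,\|\Pi I(\chi_{j,u})-D_j(u)\|_x^2$,

ii) $\big|\,n\,\|D_j(u)-D_j(v)\|_x^2-\gamma|u-v|^{3/2}\Lambda_j(x)\big|$,

iii) $n\,E_x|D_j(u)D_{j'}(v)|$ for $j\ne j'$,

iv) $n\,\|E_x[D_j(u)|\mathcal F_T]\|_x^2$.

**Proof:** 1) Put $r=r_j\vartheta$ and $K=R+M$, and take the window $[s,t]=[r-K\delta,r+K\delta]$. Then $D_j(u)$ is a function of $Y$ on this window. Rescale by

$$w_z=\delta^{-1/2}\big(G(\xi_{r+z\delta})-G(\alpha)\big),\qquad|z|\le K.$$

By (6) and (8), with $C$ independent of $K$,

$$\mathcal L(w\,|\,Q)\le\frac C{n\delta}\,\mathbb W.\tag{9}$$

Let $F$ be the event that a level other than $\alpha$ is visited in the window. This requires a displacement of at least $c\varepsilon$. So $Q(F)\le2e^{-c(n\delta)^2/K}$, and $n\delta\,Q(F)^{1/2}\to0$. Outside $F$, $D_j(u)$ coincides with

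$$D'(u)=\sqrt\delta\,\sigma(\alpha)^{-1}(m_u^M-m_0^M).$$

Hence $\|D_j(u)-D'(u)\|_{L^2(Q)}=o(n^{-1/2})$, uniformly in $x$ and $u$.

2) We prove i). Write $\chi_{j,u}=\psi+\frac u{2K}1_{[s,t]}$, so that $\int\psi=0$ and $\|\psi\|_2^2\le R\delta$. By lemma 3.1, the second summand contributes at most $C\beta(x)RK^{-1/4}n^{-1/2}$ to the norm.

Apply (7) to $\psi$ and $D=D_j(u)$. By (8), its error term is $\beta(x)\,o(n^{-1/2})$. The $\sigma$-field $\mathcal A=\sigma(\xi_s,\xi_t,\operatorname{sgn}w)\subset\mathcal B$ has the same trace as $\mathcal B$ on $F^c$. By lemma 2.2 a), we may therefore replace $E_Q[V|\mathcal B]$, at a cost $o(n^{-1/2})$, by

$$E_Q[V|\mathcal A]=\sqrt\delta\,\sigma(\xi_s)^{-1}\Psi_K(u).$$

We have $|\sigma(\xi_s)^{-1}-\sigma(\alpha)^{-1}|\le C\sqrt\delta\,|w_{-K}|$. By (9) and lemma 2.3 a), replacing $\sigma(\xi_s)$ by $\sigma(\alpha)$ costs another $o(n^{-1/2})$. Using (9) once more,

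$$\frac{\sqrt n}{\beta(x)}\,\|\Pi I(\chi_{j,u})-D_j(u)\|_x\le CRK^{-1/4}+C\|\Psi_K(u)-(m_u^M-m_0^M)\|_{L^2(\mathbb W)}+o(1),$$

uniformly in $x$ and $u$. Lemma 2.3 c) gives i).

3) We prove ii). By (5) and lemma 2.2 b) with the full $\sigma$-field, $\|D_j(u)-D_j(v)\|_x$ differs from $\|D'(u)-D'(v)\|_{L^2(Q)}$ by $\beta(x)\,o(n^{-1/2})$. Since $n\delta^{3/2}=\varepsilon$,

$$n\|D'(u)-D'(v)\|_{L^2(Q)}^2=\mathbb W\big[\Lambda_{j,n}(w_{-K})\,(m_u^M-m_v^M)^2\big],$$

where

$$\Lambda_{j,n}(z)=\varepsilon\sum_{a\in A_n}\sigma(a)^{-2}\,(q_s1_{\mathcal C_a})(G(a)+z\sqrt\delta)\le C.$$

For fixed $z$ and large $n$, all the indicators equal one by (8). Continuity of the density, the tails in (3) and (A) give $\Lambda_{j,n}(z)\to\Lambda_j(x)$.

Moreover $(m_u^M-m_v^M)^2$ is at most $CM$, and it vanishes unless $w$ has a zero in $[-K,K]$. This event has finite $\mathbb W$-measure. Dominated convergence gives the limit $\Lambda_j(x)\,\mathbb W[(m_u^M-m_v^M)^2]$, uniformly in $u,v$. Lemma 2.3 b) and c) complete the proof of ii).

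4) Let $F_j$ be the event of a visit to $A_n$ in the window around $r_j\vartheta$. Step 1), (5) and lemma 2.2 b) give

$$P_x(F_j)\le C_M\big((n\delta)^{-1}+\delta\beta^2(x)\big).\tag{10}$$

For $j<j'$, the same bound holds for $F_{j'}$ when the process is started midway between $r_j\vartheta$ and $r_{j'}\vartheta$. The Markov property and lemma 2.1 a) yield $P_x(F_j\cap F_{j'})\le C_M\beta^2(x)((n\delta)^{-2}+\delta)$. As $D_j$ vanishes outside $F_j$, the quantity iii) is at most $C_M\beta^2(x)((n\delta)^{-1}+n\delta^2)$. This tends to zero.

5) We prove iv). Splitting according to $T\le s$ or $T>s$ gives

$$\|E_x[D_j(u)|\mathcal F_T]\|_x^2\le\|E_x[D_j(u)|\xi_s]\|_x^2+CM\delta\,P_x(s<T\le t).$$

Reflecting $w$ after its first zero in the window changes the sign of $D'(u)$, so $E_Q[D'(u)|\xi_s]=0$. By step 1) and lemma 2.2 b), the first term is $\beta^2(x)\,o(1/n)$.

By (10), the second term is at most $C_M\beta^2(x)/n$. To see that it is $o(1/n)$, repeat step 1) with $K'>K$ in place of $K$. On $\{s<T\le t\}$, either $F$ occurs for the larger window, or the first zero of $w$ after $-K'$ lies in $[-K,K]$. The latter event has $\mathbb W$-measure $\sqrt{8/\pi}\,(\sqrt{K'+K}-\sqrt{K'-K})$. Hence (9) and lemma 2.2 b) give

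$$\limsup_n\,n\delta\,P_x(s<T\le t)\le CK/\sqrt{K'}.$$

Now let $K'\to\infty$. $\square$

We turn to the likelihood. An additional index $k$ indicates that an object is taken on the period $[k\vartheta,(k+1)\vartheta]$, and $E_k=E[\,\cdot\,|\mathcal F_{k\vartheta}]$. In the next lemma, $\delta\to0$ may be any sequence.

**3.3 Lemma:** Let $(h_n)$ be bounded, $\vartheta_n=\vartheta+h_n\delta/n$ and $u_{kj}=h_n(k+r_j)/n$. Put $X_k=-\sum_j\rho_jI_k(\chi_{j,u_{kj}})$. There are $\mathcal F_{(k+1)\vartheta}$-measurable $y_k>-1$, $k<N$, with

$$E_ky_k=0,\qquad E_k(y_k-\Pi_kX_k)^2\le C\delta^2,$$

such that $\bar L_n=\prod_{k<N}(1+y_k)$ satisfies $E\big|L_n^{\vartheta_n/\vartheta}-E[\bar L_n|\mathcal G_n]\big|\to0$.

**Proof:** As in [HK 11, proposition 3.3], split $S_0$ into a pure jump function and a Lipschitz function. Uniformly in $k<N$ and for almost all $t\le\vartheta$,

$$S(\vartheta_n,k\vartheta+t)-S(\vartheta,k\vartheta+t)=-\sum_j\rho_j\chi_{j,u_{kj}}(t)+O(\delta).\tag{11}$$

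Write the Girsanov density of the full path as $\mathcal E_0\cdots\mathcal E_N$, with one factor per period and $\mathcal E_N$ belonging to $[N\vartheta,n]$. Each factor is the stochastic exponential of a martingale whose bracket is at most $C\delta$. Therefore $E_k(\mathcal E_k-1-X_k)^2\le C\delta^2$ for $k<N$, and $E_N|\mathcal E_N-1|\le C\sqrt\delta$.

Put $y_k=\Pi_k\mathcal E_k-1$. Given the grid values $(\xi_{k\vartheta})_{k\le N}$, the path segments are independent. So $\bar L_n$ is the conditional expectation of $\mathcal E_0\cdots\mathcal E_{N-1}$ given $\mathcal G_n$ and the grid values. Conditioning further on $\mathcal G_n$ proves the lemma. $\square$

**3.4 Proof of theorem 1.1:** 1) Let $h_n\to h$ and define

$$z_k=-\sum_j\rho_j\big(D_{kj}(u_{kj})-E[D_{kj}(u_{kj})|\mathcal F_{T_k}]\big).$$

Then $E_kz_k=0$ and $|z_k|\le C\sqrt{M\delta}$.

The $z_k$ are $\mathcal G_n$-measurable. Indeed, $z_k=0$ if no level is visited in period $k$. Otherwise $D_{kj}$ involves only excursions which start at or after $T_k$. By the strong Markov property, its conditional expectation is a function of $(T_k,\xi_{T_k})$, and this pair is observed.

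2) Let $z_k'$ belong to a second sequence $h_n'\to h'$; the choice $h_n'=0$ gives $z_k'=0$. We sum the estimates of proposition 3.2 over $k$ by means of lemma 2.1 c). By a diagonal argument we can let $M=M_n\to\infty$ so slowly that $M_n\delta\to0$ and the negligible terms vanish in probability. Part i), part iv), lemma 3.3 and $n\delta^2\to0$ give

$$\sum_{k<N}E_k(y_k-z_k)^2\to0.\tag{12}$$

Parts ii)–iv) give

$$\sum_{k<N}E_k(z_k-z_k')^2=\gamma|h-h'|^{3/2}\sum_j\frac{\rho_j^2}n\sum_{k<N}\Big(\frac kn\Big)^{3/2}\Lambda_j(\xi_{k\vartheta})+o_P(1)\;\to\;J^*|h-h'|^{3/2}.$$

One choice of $M_n$ serves for finitely many sequences $(h_n)$.

3) By polarization and the martingale central limit theorem [JS 87, chapter VIII], the sums $\sum z_k$ converge jointly in law to $\sqrt{J^*}B^{3/4}(h)$. Also $\sum z_k^2\to J^*|h|^{3/2}$ in probability. By (12) and Lenglart's inequality, $\sum(y_k-z_k)$ and $\sum(y_k-z_k)^2$ vanish in probability. In particular $\max_k|y_k|\to0$, and Taylor's formula gives

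$$\log\bar L_n=\sum_{k<N}z_k-\tfrac12J^*|h|^{3/2}+o_P(1).$$

The leading terms are $\mathcal G_n$-measurable, and $EZ(h)=1$. Lemmas 2.2 c) and 3.3 give $E|Z_n(h_n)-\bar L_n|\to0$. $\square$

**3.5 Proof of theorem 1.2:** We use lemma 3.3 with $\delta=1/n$ and $h_n=h$.

1) Suppose $n\varepsilon^2\ge c$ along a subsequence, and work along it. Lemmas 3.1 and 3.3 give

$$E_ky_k^2\le C\beta^2(\xi_{k\vartheta})\,|h|^{3/2}n^{-1}+O(n^{-2}).$$

So with probability tending to one, $\sum_kE_ky_k^2\le v:=C|h|^{3/2}$, where $C$ does not depend on $h\neq0$. Stop the product $\bar L_n$ just before this predictable sum exceeds $v$. The stopped product has mean one and second moment at most $e^v$. By Jensen's inequality,

$$\limsup_nE(1-L_n^{\vartheta_n/\vartheta})^+\le\limsup_nE(1-\bar L_n)^+\le\sqrt{e^v-1}.$$

The right side is $O(|h|^{3/4})$ as $h\to0$. For (2), the corresponding expectation has exact order $|h|^{1/2}$. Hence convergence to (2) fails.

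2) Suppose $n\varepsilon^2\to0$. Let $\mathcal E$ be the likelihood ratio of the full path. By [HK 11, theorem 1.2] it converges to (2) in the sense of finite-dimensional distributions. By (11) and [HK 11, lemma 3.2], which gives the limit $J|h|$ of the bracket,

$$\log\mathcal E=\sum_{k<N}X_k-\tfrac12J|h|+o_P(1).$$

In view of lemma 2.2 c), it suffices to approximate $\sum X_k$ by a $\mathcal G_n$-measurable variable.

Put $\Phi(y)=\int_0^y\sigma^{-2}(z)\,dz$ and $\widehat\xi_t=\varepsilon\lfloor\xi_t/\varepsilon\rfloor$, and let

$$D_k=-\sum_j\rho_j\big(\Phi(\widehat\xi_{\vartheta_n(k+r_j)})-\Phi(\widehat\xi_{\vartheta(k+r_j)})\big).$$

Itô's formula gives $E_k(X_k-D_k)^2\le C(\varepsilon^2+\beta^2(\xi_{k\vartheta})n^{-2})$.

Let $F_k=\{T_k\le k\vartheta+t_0\}$. Outside $F_k$ we have $|\xi_{k\vartheta+t_0}-\xi_{k\vartheta}|\le\varepsilon$, so $E_k1_{F_k^c}\le C\varepsilon$ by (3). On $F_k$ we have $E[X_k|\mathcal F_{T_k}]=0$. As in 3.4, the variables $z_k=1_{F_k}(D_k-E[D_k|\mathcal F_{T_k}])$ are $\mathcal G_n$-measurable martingale differences. They satisfy

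$$E_k(X_k-z_k)^2\le C\big(\varepsilon n^{-1}+\varepsilon^2+\beta^2(\xi_{k\vartheta})n^{-2}\big).$$

The sum over $k<N$ tends to zero. Thus $\sum(X_k-z_k)\to0$ in probability. $\square$

## 4. Proofs: Bayes estimators

We work under the assumptions of theorem 1.3, so $\delta=n^{-2/3}$. Following the classical method (see [V 98, chapter 10]), we control the tails of the posterior by tests. They rest on the fact that the state of the process is known exactly at each visit to a level. No ergodicity under the alternatives is needed.

Fix $a\in A$. Let $\tau_1$ be the first visit to $a$ at or after time $1$, and $\tau_{i+1}$ the first visit at or after $\tau_i+\delta$. We use the indices with $\tau_i\le n-\delta$, and put $U_i=\operatorname{sgn}(\xi_{\tau_i+\delta}-a)$.

**4.1 Lemma:** a) Fix $0<d<d'$ and $R<\infty$. For $\Delta\le1$ and $t-s\ge d$, the probability under $P$ of a visit to $a$ in $[t,t+\Delta]$, given $\mathcal F_s$, is at most $C\sqrt\Delta$. If moreover $t-s\le d'$ and $|\xi_s|\le R$, it is at least $c\sqrt\Delta$.

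b) There are numbers $\kappa_n$ such that, uniformly in $\zeta$ and $i$,

$$E^\zeta[U_i|\mathcal F_{\tau_i}]=\phi_\zeta(\tau_i)+O(\delta),\qquad\phi_\zeta(t)=\kappa_n+\frac1{\sigma(a)}\sqrt{\frac2{\pi\delta}}\int_t^{t+\delta}S(\zeta,s)\,ds.$$

**Proof:** 1) We use (3). After a visit in $[t,t+\Delta]$, the event $\{|\xi_{t+2\Delta}-a|\le\sqrt\Delta\}$ has conditional probability at least $c$. Given $\mathcal F_s$, it has probability at most $C\sqrt\Delta$. This proves the upper bound. For the lower bound, consider the event $\{a-\sqrt\Delta\le\xi_t\le a<\xi_{t+\Delta}\}$.

2) Start $\xi$ from $a$ at time $t$, and put $w_s=G(\xi_{t+s})-G(a)$ for $s\le\delta$. Under $P^\zeta$, the drift of $w$ is

$$\theta_s=\frac{S(\zeta,t+s)}{\sigma(a)}+\theta^0(w_s)+O(|w_s|),$$

where $\theta^0$ has linear growth and does not depend on $\zeta$ or $t$. For small $\delta$, the density of the law of $w$ with respect to Wiener measure has bounded eighth moment. It therefore equals $1+\int_0^\delta\theta\,dw+O(\delta)$ in $L^2$.

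Multiply by $\operatorname{sgn}w_\delta$ and take Wiener expectations. For deterministic $g$ we have $E[\operatorname{sgn}(w_\delta)\int_0^\delta g\,dw]=\sqrt{2/(\pi\delta)}\int_0^\delta g$. This gives b), with $\kappa_n=E[\operatorname{sgn}(w_\delta)\int_0^\delta\theta^0(w)\,dw]$. $\square$

**4.2 Lemma:** There is $c_1>0$ such that the following holds for large $n$ and all $\zeta\in\Theta_0\setminus\{\vartheta\}$. The interval $[3\vartheta+1,n-1]$ contains at least $c_1n$ open intervals of length $c_1\min(n|\zeta-\vartheta|,1)$, at mutual distances at least $3\vartheta$, on each of which $S(\zeta,\cdot)-S(\vartheta,\cdot)$ has constant sign and modulus at least $c_1$.

**Proof:** Let $\zeta'<\zeta''$ be the two periods, and put $\omega=\min(n|\zeta-\vartheta|,1)$. For small $\eta>0$, call a jump time of $S(\zeta',\cdot)$ *free* if no jump time of $S(\zeta'',\cdot)$ lies within $\eta\omega$ of it.

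At a free jump time, the difference of the signals jumps by some $\pm\rho_j$, and it is Lipschitz on both adjacent intervals of length $\eta\omega$. On one of them it has constant sign and modulus at least $|\rho_j|/4$. It therefore suffices to find $cn$ free jump times in $[0,n]$ and to thin them out.

Put $d=1-\zeta'/\zeta''$, so that $\omega\le Cnd$, and $N'=\lfloor n/\zeta'\rfloor$. The points $(k+r_1)\zeta'/\zeta''$, $k<N'$, move around $\mathbb R/\mathbb Z$ in steps $-d$. The number of those within $\eta\omega/\zeta''$ of some $r_j$ is at most

$$\ell(N'd+2)(1+C\eta\omega/d)\le C(d+\eta)n+2\ell.$$

This is less than $N'/2$ if $\eta$ is small and $d\le d_0$, for a suitable $d_0>0$. The remaining $k$ give free jump times.

If $d>d_0$, then $S(\zeta',\cdot)$ has at least $cn$ more jumps in $[0,n]$ than $S(\zeta'',\cdot)$ has in $[0,n+1]$. For small $\eta$, each of the latter is close to at most one of the former. $\square$

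**4.3 Proposition:** For every $\eta>0$ there are $R_0,c>0$ and events $\Omega_n^*\in\mathcal G_n$ with $\liminf_nP(\Omega_n^*)\ge1-\eta$ such that, for large $n$,

$$P^{\vartheta+hn^{-5/3}}(\Omega_n^*)\le e^{-c|h|^{1/5}}\qquad\text{whenever }|h|\ge R_0\text{ and }\vartheta+hn^{-5/3}\in\Theta_0.$$

**Proof:** We identify a function of time with the vector of its values at the $\tau_i$, and use the Euclidean norm and scalar product. Consider the $O(n^{5/3})$ points $\zeta_m=\vartheta+m\delta/n$ in $\Theta_0$, $m\in\mathbb Z$. The cells $\{\zeta\in\Theta_0:|\zeta-\zeta_m|\le\delta/n\}$ cover $\Theta_0$. Put $g_m=\phi_{\zeta_m}-\phi_\vartheta$ and $e_i^\zeta=E^\zeta[U_i|\mathcal F_{\tau_i}]$.

1) By lemma 4.1 a), the expected number of the $\tau_i$ is at most $Cn\delta^{-1/2}=C\delta^{-2}$. So their number is at most $C_\eta\delta^{-2}$ with probability at least $1-\eta/2$.

For $\zeta$ in cell $m$ we always have $|\phi_\zeta(t)-\phi_{\zeta_m}(t)|\le C\delta^{1/2}$. The bound improves to $C\delta^{3/2}$ unless $t$ is within $C\delta$ of a jump time of $S(\zeta_m,\cdot)$. There are $O(n)$ such exceptional intervals, and each contains a bounded number of the $\tau_i$. By lemma 4.1 a), the number of those containing some $\tau_i$ is stochastically dominated by a binomial variable with mean $Cn\sqrt\delta=C/\delta$. It exceeds twice this mean with probability at most $e^{-c/\delta}$, which permits a union bound over $m$.

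Together with lemma 4.1 b), we obtain an event in $\mathcal G_n$, of probability at least $1-\eta/2-o(1)$, on which

$$|e^\zeta-\phi_{\zeta_m}|\le C_\eta'\qquad\text{for all $m$ and all $\zeta$ in cell $m$.}\tag{13}$$

2) The intervals of lemma 4.2 for $\zeta_m$ have length $\Delta=c_1\min(|m|\delta,1)$. This is at least $4\delta$ for $|m|\ge m_0$ and large $n$. A visit to $a$ in the middle half of such an interval produces some $[\tau_i,\tau_i+\delta]$ inside it. It thus contributes at least $c\delta$ to $|g_m|^2$.

Attach to each interval a grid time $k\vartheta$ lying between $\vartheta$ and $2\vartheta$ before its left end. This time comes after the preceding interval. By the strong law there is $R$ such that, with probability tending to one, at most $c_1n/2$ grid times in $[0,n]$ have $|\xi_{k\vartheta}|>R$.

Let $H$ be the number of middle halves in which $a$ is visited. Let $\bar H$ be the sum of the conditional probabilities of these events, each given the past up to the attached grid time. On the event just described, lemma 4.1 a) gives $\bar H\ge y:=cn\sqrt\Delta\ge c/\delta$. Since $E\exp\{-H+(1-e^{-1})\bar H\}\le1$,

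$$P(H\le y/4,\ \bar H\ge y)\le e^{-y/4}.$$

By a union bound, with probability tending to one,

$$|g_m|^2\ge c\,n\delta\sqrt\Delta\ge c\min(|m|,\delta^{-1})^{1/2}\ge c|m|^{1/5}\qquad\text{for all }|m|\ge m_0.\tag{14}$$

The last step uses $|m|\le C\delta^{-5/2}$.

3) Let $\Omega_n\in\mathcal G_n$ be the intersection of the event of step 1) with (14). Put

$$B_m=\{\langle g_m,U-\phi_\vartheta\rangle\le\tfrac12|g_m|^2\}.$$

Choose $m_1\ge m_0$ so large that $|g_m|\ge4C_\eta'$ on $\Omega_n$ for $|m|\ge m_1$. For such $m$ and for $\zeta$ in cell $m$, (13) gives

$$\langle g_m,U-e^\vartheta\rangle\ge\tfrac14|g_m|^2\ \text{ on }\Omega_n\setminus B_m,\qquad\langle g_m,U-e^\zeta\rangle\le-\tfrac14|g_m|^2\ \text{ on }\Omega_n\cap B_m.$$

Since $|U_i|\le1$, successive conditioning and Hoeffding's lemma give

$$E^\zeta\exp\{\pm\tfrac14\langle g_m,U-e^\zeta\rangle-\tfrac1{32}|g_m|^2\}\le1$$

for every $\zeta$. By (14), both $P(\Omega_n\setminus B_m)$ and $P^\zeta(\Omega_n\cap B_m)$ are at most $e^{-c|m|^{1/5}}$. Enlarge $m_1$ so that these bounds sum to less than $\eta/2$. Then $\Omega_n^*=\Omega_n\cap\bigcap_{|m|\ge m_1}B_m$ has the required properties. $\square$

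**4.4 Proof of theorem 1.3:** 1) Let $\varpi_n(h)$ be the prior density at $\vartheta+hn^{-5/3}$, taken as zero outside $\Theta_0$. Then

$$n^{5/3}(\vartheta_n^*-\vartheta)=\frac{\int h\,\varpi_n(h)Z_n(h)\,dh}{\int\varpi_n(h)Z_n(h)\,dh}.$$

For $R\ge R_0$, proposition 4.3 gives

$$E\Big[1_{\Omega_n^*}\int_{|h|>R}(1+|h|)\,\varpi_n(h)Z_n(h)\,dh\Big]\le C\int_{|h|>R}(1+|h|)\,e^{-c|h|^{1/5}}dh.$$

So the tails of both integrals are small in probability for large $R$. The same holds for $Z$, since $B^{3/4}(h)=o(|h|^{3/2})$ almost surely as $|h|\to\infty$.

By theorem 1.1 and uniform integrability, $E|Z_n(h_n)-Z_n(h_n')|\to0$ whenever $h_n$ and $h_n'$ have the same finite limit. Hence the integrals over $[-R,R]$ are approximated in $L^1$ by Riemann sums, uniformly for large $n$. Also $\varpi_n$ tends to a positive constant, uniformly on $[-R,R]$. Theorem 1.1 now shows that under $P^\vartheta$

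$$\big(n^{5/3}(\vartheta_n^*-\vartheta),\,Z_n(h_0)\big)\;\longrightarrow\;\Big(\frac{\int hZ(h)\,dh}{\int Z(h)\,dh},\,Z(h_0)\Big)\quad\text{in law.}$$

2) By Le Cam's third lemma, the first component converges under $P^{\vartheta_n}$ to the same ratio, taken under the measure with density $Z(h_0)$. Under this measure, $\sqrt{J^*}B^{3/4}(h)$ keeps its covariance and has mean $\frac12J^*(|h|^{3/2}+|h_0|^{3/2}-|h-h_0|^{3/2})$. By stationarity of the increments, $Z(h_0+\cdot)/Z(h_0)$ then has the original law of $Z$. Subtracting $h_0$ gives the assertion. $\square$
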